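\documentclass[12pt,a4paper]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newcommand\cD{{\mathcal D}}
\newcommand\cE{{\mathcal E}}
\newcommand\cF{{\mathcal F}}
\newcommand\cN{{\mathcal N}}
\newcommand\cP{{\mathcal P}}
\newcommand\cR{{\mathcal R}}
\newcommand\cS{{\mathcal S}}
\newcommand\cU{{\mathcal U}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title[Monotone Boolean functions with $k$ reasons]{Identifying a monotone Boolean function with $k$ reasons: the full non-adaptive range and the second adaptive term}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A monotone Boolean function of $n$ variables with exactly $k$ minimal true vectors is to be identified by asking for its values. For $n\ge 7$ we determine the optimal number of non-adaptive queries for all remaining values of $k$. The previously known range was about the first quarter of the possible values. The answer involves the sizes of optimal constant weight codes, and this cannot be avoided. In the adaptive case we show that $\prod_{i=0}^{k-2}\lfloor\frac{n+i}{k-1}\rfloor+\Theta(n\log k)$ queries are necessary and sufficient, uniformly for $3\le k\le n/4+1$. The main term was previously known for fixed $k$, with error $O(n^{k-2})$.
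\end{abstract}

\maketitle

\section{Introduction}

Write $[n]=\{1,\dots,n\}$ and identify the 0-1-sequences of length $n$ with the subsets of $[n]$. A Boolean function is \textit{monotone} if the sets on which it equals 1 form an \textit{upfamily}, that is, a family closed under taking supersets. The minimal members of this upfamily form an \textit{antichain} $\cS$: none of them contains another. They correspond to the conjunctions in the reduced disjunctive normal form, and are the ``reasons'' for the function to be 1. Evaluating the function on a set $Q$ is called a \textit{query}. The answer is YES if $Q$ contains a member of $\cS$ and NO otherwise. We want to find $\cS$ with few queries in the worst case. An \textit{adaptive} algorithm sees each answer before choosing the next query, while a \textit{non-adaptive} one fixes all its queries at the start.

If nothing is known about $\cS$, the adaptive optimum is $\binom{n}{\lfloor n/2\rfloor}+\binom{n}{\lfloor n/2\rfloor+1}$, by results of Korobkov and Hansel, see \cite{H}. Gainanov \cite{Ga} showed how to find one member of $\cS$ with $n$ queries. The relation between identification and listing minimal covers was developed in \cite{BI,GKM}. Abasi, Bshouty and Mazzawi \cite{ABM} gave adaptive bounds in terms of the number and the size of the members of $\cS$.

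Gerbner, Imolay, Katona, D.~T.~Nagy, K.~Nagy, Patk\'os, Stadler and Z\'olomy \cite{G} studied the case when $|\cS|=k$ is known in advance. As in their paper, $f(n,k)$ and $h(n,k)$ denote the optimal numbers of adaptive and non-adaptive queries, respectively. We strengthen their main theorems on both functions.

\subsection{Results}

Put $\ell=\lfloor n/2\rfloor$ and $W=\binom n\ell$. By Sperner's theorem the possible values of $k$ are $1,\dots,W$, and an antichain of size $W$ is a full middle level. So $h(n,W)$ is 0 for even $n$ and 1 for odd $n$. In \cite{G}, $h(n,k)$ is determined for $k<n$, and it is shown that
\[h(n,k)=2^n-4\qquad\text{if}\qquad n\le k\le \binom{n-2}{\ell-1}+1=\Big(\frac14+o(1)\Big)W.\]

For larger $k$, packing problems enter. The \textit{distance} of two $s$-sets $A,B$ is $|A\setminus B|$. Let $M(n,s,d)$ be the largest number of $s$-subsets of $[n]$ with all pairwise distances greater than $d$. This is the size of an optimal constant weight code, denoted by $A(n,2d+2,s)$ in coding theory. In particular $M(n,s,0)=\binom ns$, and $M(n,s,d)=1$ for $d=\min\{s,n-s\}$.

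Binomial coefficients with a negative lower entry are 0. For $0\le a\le \ell$ and $1\le d\le a$ let
\begin{gather*}
w(a)=W-\binom{n-a}{\ell-a},\qquad w(a,d)=\max\{w_{\ell-1}(a,d),w_\ell(a,d)\},\\
\text{where}\quad w_i(a,d)=\binom ni-2\binom{n-a}{i-a}+\binom{n-a-d}{i-a-d}.
\end{gather*}
Thus $w(a)$ counts the $\ell$-sets not containing a given $a$-set, and $w_i(a,d)$ counts the $i$-sets containing neither of two $a$-sets at distance $d$. Let $\varepsilon_1=0$ and $\varepsilon_d=1$ for $d\ge2$. For $1\le s\le n-1$ and $1\le d\le\min\{s,n-s\}$ define the following thresholds.
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{c|c|c}
 & \alpha_s & \beta_{s,d}\\ \hline
s<\ell & w(s-1)+n-s & w(s,d)+n-s+\varepsilon_d\\
s=\ell & W-\ell & W-1\\
s>\ell & w(n-s-1)+1 & w(n-s,d)+1
\end{array}
\]
Let $d_s(k)$ be the largest $d$ with $k\le\beta_{s,d}$, or 0 if there is no such $d$. Our first theorem completes the determination of $h(n,k)$ for $n\ge7$.

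\begin{theorem}\label{nonad}
If $n\ge7$ and $n\le k<W$, then
\[h(n,k)=2^n-2-\sum_{\substack{1\le s\le n-1\\ \alpha_s<k}}M\big(n,s,d_s(k)\big).\]
\end{theorem}

The formula becomes simpler when $k$ is a constant fraction of $W$. For $a\ge1$ let $\gamma_{a,d}=1-2^{1-a}+2^{-a-d}$ if $0\le d\le a$, and let $\gamma_{a,a+1}=1-2^{1-a}$. Apart from their endpoints, the intervals $(\gamma_{a,d+1},\gamma_{a,d})$ partition $(0,1)$.

\begin{corollary}\label{dens}
Fix $a\ge 1$, $0\le d\le a$ and $\gamma\in(\gamma_{a,d+1},\gamma_{a,d})$. If $k=(\gamma+o(1))W$, then for all large $n$
\[h(n,k)=2^n-2\sum_{i=0}^{a-1}\binom ni-2M(n,a,d).\]
\end{corollary}

For example, $h(n,k)=2^n-2n-2$ if $1/4<\gamma<1/2$, while largest partial Steiner triple systems appear if $25/32<\gamma<13/16$. No general closed formula is known for $M(n,a,d)$. By the corollary, any formula for $h(n,k)$ gives this number for all fixed $a,d$ and large $n$.

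\medskip

We turn to adaptive algorithms. An \textit{equipartition} of $[n]$ is a partition whose class sizes differ by at most one. If it has $m$ classes, the product of their sizes is
\[P(n,m)=\prod_{i=0}^{m-1}\Big\lfloor\frac{n+i}{m}\Big\rfloor.\]
It is shown in \cite{G} that $f(n,k)=(1+o(1))(\frac n{k-1})^{k-1}$ for fixed $k\ge3$. The proof gives $P(n,k-1)-1\le f(n,k)\le P(n,k-1)+O_k(n^{k-2})$. The construction behind the lower bound also appears in \cite{ABM}. We find the order of the second term, and we allow $k$ to be linear in $n$.

\begin{theorem}\label{adap}
If $k\ge3$ and $n\ge4(k-1)$, then
\[f(n,k)=P(n,k-1)+(n-k)\log_2k+O(n)\]
with an absolute implied constant, and also $f(n,k)\ge P(n,k-1)+n/30-1$. In particular, $f(n,k)-P(n,k-1)=\Theta(n\log k)$ as $n\to\infty$, uniformly in this range of $k$.
\end{theorem}

We do not determine the exact coefficient of $n$ for fixed $k$.

A \textit{cover} of a family $\cF$ is a set meeting all its members. Let $MC(\cF)$ be the family of inclusion-minimal covers of $\cF$, and let $g(n,m)$ be the maximum of $|MC(\cF)|$ over families of $m$ subsets of $[n]$. By \cite{G}, $g(n,m)=P(n,m)$ if $n$ is large enough in terms of $m$. The range in Theorem \ref{adap} comes from the fact that a linear bound on $n$ suffices.

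\begin{proposition}\label{cov}
If $n\ge4m$, then $g(n,m)=P(n,m)$, and only equipartitions attain this value.
\end{proposition}

At the end of the paper we show that in Theorem \ref{adap} and Proposition \ref{cov} the constant 4 cannot be replaced by any constant smaller than 3.

\medskip

Notation: We write $\overline A=[n]\setminus A$. The sets $A+x=A\cup\{x\}$ with $x\notin A$ are the \textit{upper neighbours} of $A$, and the sets $A-x=A\setminus\{x\}$ with $x\in A$ are its \textit{lower neighbours}. The $i$-element members of $\cF$ form its \textit{level} $\cF_i$, and $\nabla\cF$ is the family of upper neighbours of members of $\cF$. A \textit{$k$-antichain} is an antichain with $k$ members.

\medskip

\textbf{Organization and terminology.} Theorem \ref{nonad} and Corollary \ref{dens} are proved in Section 2, and the adaptive results in Section 3. The player who asks is called \textit{Questioner}, and the one who answers is the \textit{Adversary}. We describe a non-adaptive strategy by the family $\cN$ of sets that are \textit{not} asked. It fails exactly when there are two distinct $k$-antichains whose upfamilies differ only in members of $\cN$.

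\section{The non-adaptive case}

We shall see that every failure can be traced to a single unasked set, or to two unasked sets of the same size. This needs two lemmas. The cases $A=B$ and $A\cap B=\emptyset$ of the Sperner property in the first one are known, see Griggs \cite{Gr}.

\begin{lemma}\label{width}
Let $A,B\subseteq[n]$ be non-empty and possibly equal, and let $\cD$ be the family of sets containing neither of them. The largest antichain in $\cD$ has size $\max\{|\cD_{\ell-1}|,|\cD_\ell|\}$. This maximum is $|\cD_\ell|$ if $n$ is odd, or $A\cap B\ne\emptyset$, or $|A|=|B|\ge3$.
\end{lemma}

\begin{proof}
If $i>\ell$, then a member of $\cD_i$ has $i$ lower neighbours in $\cD$, and an $(i-1)$-set has $n-i+1\le i$ upper neighbours. By Hall's theorem $\cD_i$ can be matched into $\cD_{i-1}$ along inclusions. If $i\le(n-3)/2$, then a member of $\cD_i$ has at least $n-i-2\ge i+1$ upper neighbours in $\cD$, so $\cD_i$ can be matched into $\cD_{i+1}$. For odd $n$ these matchings partition $\cD$ into $|\cD_\ell|$ chains, and we are done.

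Let $n=2\ell$. Only a matching of $\cD_{\ell-1}$ into $\cD_\ell$ is missing. Suppose that $c\in A\cap B$. The $(\ell-1)$-sets and the $\ell$-sets avoiding $c$ all lie in $\cD$. They form a regular bipartite graph, which has a perfect matching. A member of $\cD_{\ell-1}$ containing $c$ has at least $\ell-1$ upper neighbours in $\cD$, and each of these has $\ell-1$ lower neighbours containing $c$. So Hall's theorem gives the rest of the matching.

Suppose now that $A\cap B=\emptyset$. Then $\cD$ is the direct product of the posets $2^A\setminus\{A\}$, $2^B\setminus\{B\}$ and $2^{[n]\setminus(A\cup B)}$. Each has the normalized matching property and log-concave level sizes. By the theorem of Harper \cite{Ha} and of Hsieh and Kleitman \cite{HK}, a product of such posets has the same two properties, and so its largest level is a largest antichain. By the matchings above, $\cD_{\ell-1}$ or $\cD_\ell$ is a largest level. To compare them when $|A|=|B|=a\ge3$, put
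\[c_t=\binom{n-t}{\ell-t}-\binom{n-t}{\ell-1-t}=\frac{t+1}{\ell+1}\binom{n-t}{\ell}\ge0.\]
As $\binom{n-a}{\ell}\le2^{-a}W$, we have $c_a\le(a+1)2^{-a}c_0\le c_0/2$. Hence $|\cD_\ell|-|\cD_{\ell-1}|=c_0-2c_a+c_{2a}\ge0$.
\end{proof}

For a $k$-antichain $\cS$ and $0\le a\le\ell$ we obtain the following facts.

\begin{enumerate}
\item[(A)] At most $w(a)$ members of $\cS$ do not contain a given $a$-set. At most $w(a,d)$ members contain neither of two given $a$-sets at distance $d$.
\item[(B)] At most $w(a)$ members of $\cS$ are not inside a given $(n-a)$-set. At most $w(a,d)$ members are inside neither of two given $(n-a)$-sets at distance $d$.
\item[(C)] If $k>w(a)+1$, then no set of size at most $a$ contains a member of $\cS$, and every set of size at least $n-a$ contains at least two.
\end{enumerate}

Here (A) is Lemma \ref{width} (or trivial, if $a=0$), and (B) follows by taking complements. If an $a$-set contains a member of $\cS$, then at most one member contains that $a$-set. So (C) follows from (A) and (B).

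From now on $n\ge7$. Let $i(a,d)$ be the largest $i\in\{\ell-1,\ell\}$ with $w_i(a,d)=w(a,d)$. It can equal $\ell-1$ only if $a\le2$ and $n$ is even, and then $\ell\ge4$. Therefore
\begin{equation}\label{level}
i(a,d)\ge\min\{a+1,\ell\}.
\end{equation}
Clearly $w(a,d)$ is non-increasing in $d$. Moreover, if $2\le s<\ell$ and $i=i(s,2)$, then $w_i(s,1)-w_i(s,2)=\binom{n-s-2}{i-s-1}\ge1$ by \eqref{level}. Thus $\beta_{s,d}$ is non-increasing in $d$ for every $s$, that is,
\begin{equation}\label{mono}
k\le\beta_{s,d}\quad\Longleftrightarrow\quad d\le d_s(k).
\end{equation}

The second lemma will prevent a small and a large unasked set from causing a failure together.

\begin{lemma}\label{kk}
Let $1\le s<\ell$ and $r=n-s$. If an upfamily $\cU$ satisfies $|\cU_s|\ge r-1$ and $|\cU_s|\ne r+1$, then it has at most $\alpha_s=w(s-1)+r$ minimal members.
\end{lemma}

\begin{proof}
We begin with a standard compression. Order each level of $2^{[n]}$ so that $X$ precedes $Y$ if $\min(X\triangle Y)\in X$. By the Kruskal--Katona theorem \cite{Ka,Kr}, an initial segment $\cF$ minimizes $|\nabla\cF|$ among the families of the same size on its level, and $\nabla\cF$ is again an initial segment. So replacing every level of $\cU$ by the initial segment of the same size gives an upfamily. The number of minimal members, which is $|\cU|-\sum_i|\nabla\cU_i|$, does not decrease. Hence we may assume that every $\cU_i$ is an initial segment.

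Let $C=[s-1]$. The first $r+1$ sets of size $s$ are the sets $C+x$ with $s\le x\le n$. Suppose that $|\cU_s|\in\{r-1,r\}$. Then $\cU$ contains the $r-1$ sets $C+x$ with $s\le x\le n-2$, but it contains neither $C$ nor $C+n$. A minimal member containing $C$ is one of these $r-1$ sets, or one of the two comparable sets $C\cup\{n-1\}$ and $C\cup\{n-1,n\}$. So there are at most $r$ such members, and (A) finishes this case.

Suppose that $|\cU_s|\ge r+2$. Then $s\ge2$, and $\cU$ contains all upper neighbours of $C$ as well as the next set $E=[s-2]\cup\{s,s+1\}$. At most $r+1$ minimal members contain $C$, and at most one contains $E$. By Lemma \ref{width}, the number of the others is at most the number of $i$-sets containing neither $C$ nor $E$, for some $i\in\{\ell-1,\ell\}$. We can take $i=\ell$ unless $s=2$ and $n$ is even, so we may assume $s<i\le n-2$. At most $w(s-1)$ of the $i$-sets do not contain $C$, and $\binom{r-1}{i-s}\ge2$ of these contain $E$. The total is at most $(r+2)+w(s-1)-2$.
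\end{proof}

\begin{proof}[Proof of Theorem \ref{nonad}]
For the upper bound, Questioner uses the following family $\cN$ of unasked sets. It consists of $\emptyset$, $[n]$ and, for each $s$ with $\alpha_s<k$, a family of $M(n,s,d_s(k))$ sets of size $s$ with pairwise distances greater than $d_s(k)$. Suppose that two distinct $k$-antichains $\cS,\cS'$ give the same answers. Let $\cU,\cU'$ be their upfamilies and let $\cE=\cU\triangle\cU'\subseteq\cN$. Note that $\emptyset,[n]\notin\cE$.

\medskip

\textbf{Upper bound for the case $k\le W-\ell$.}

\smallskip

Now all $\ell$-sets are asked. Call a member of $\cE$ \textit{small} or \textit{large} according as its size is below or above $\ell$.

If there is a small member of size $s$, then $k>\alpha_s\ge w(s-1)+1$. By (C), neither upfamily contains a set of size less than $s$. If there is a large member of size $s'$, then $k>w(n-s'-1)+1$. By (C), every set of size greater than $s'$ is in both upfamilies and in neither antichain. So all small members have the same size, and so do all large members. In particular, no upper or lower neighbour of a member of $\cE$ is in $\cE$. A member of $\cE$ lies in exactly one of the upfamilies, and therefore
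\begin{equation}\label{nb}
\begin{gathered}
\text{its upper neighbours are in both upfamilies,}\\
\text{and its lower neighbours are in neither.}
\end{gathered}
\end{equation}

Suppose that $A,B$ are distinct small members, of size $s$ and at distance $d$. By symmetry let $A\in\cU$. At most one member of $\cS$ contains $A$. By \eqref{nb}, the members of $\cS$ containing $B$ but not $A$ are either $B$ alone, or some of the $n-s-1+\varepsilon_d$ upper neighbours of $B$ that do not contain $A$. So (A) gives $k\le w(s,d)+n-s+\varepsilon_d=\beta_{s,d}$. This contradicts $d>d_s(k)$.

Suppose that $A,B$ are distinct large members, of size $s'$ and at distance $d$. By symmetry let $B\notin\cU$. By \eqref{nb}, the only possible member of $\cS$ inside $A$ or $B$ is $A$. So (B) gives $k\le w(n-s',d)+1=\beta_{s',d}$, again a contradiction.

Thus $\cE$ has at most one small and at most one large member. Whether a set is minimal in an upfamily depends only on the membership of the set and of its lower neighbours. Hence $\cS\triangle\cS'\subseteq\cE\cup\nabla\cE$. We have seen that the upper neighbours of a large member are in neither antichain. As $|\cS\triangle\cS'|\ge2$, there must be a small member $A$, say $A\in\cU\setminus\cU'$. Put $s=|A|$ and $r=n-s$.

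No upper neighbour of $A$ is in $\cS$, so $\cS\setminus\cS'\subseteq\cE$ and
\[|\cS'\setminus\cS|=|\cS\setminus\cS'|\le2.\]
By \eqref{nb}, at least $r-2$ of the sets $A+x$ are therefore non-minimal members of $\cU'$. Each of them contains an $s$-set $X\in\cU'$. Since $X\ne A$, we have $X\setminus A=\{x\}$, so these $s$-sets are distinct. Hence $|\cU'_s|\ge r-2$ and $|\cU_s|=|\cU'_s|+1\ge r-1$. Apply Lemma \ref{kk} to $\cU'$ if $|\cU_s|=r+1$, and to $\cU$ otherwise. We get $k\le\alpha_s$, which contradicts $A\in\cN$.

\medskip

\textbf{Upper bound for the case $W-\ell<k<W$.}

\smallskip

We have $w(\ell-1)+1=W-(n-\ell)<k$. By (C), all members of $\cS$ have size $\ell$ or $n-\ell$. Suppose that $n$ is odd and both sizes occur. Every member of $\cS_\ell$ meets the complement of every member of $\cS_{\ell+1}$. Hilton and Milner \cite{HM} proved that for $n\ge2\ell$, two non-empty cross-intersecting families of $\ell$-subsets of $[n]$ have total size at most $\binom n\ell-\binom{n-\ell}{\ell}+1$. This gives $k\le W-\ell$, a contradiction.

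So $\cS$ lies within one middle level, and so does $\cS'$. If it is the same level, then $\cE\supseteq\cS\triangle\cS'$. Otherwise $\cE$ contains the lower of the two antichains. In both cases $\cN$ has two sets on a middle level. But $\beta_{\ell,d}=\beta_{n-\ell,d}=W-1\ge k$ for all $d$, so $\cN$ has at most one set on each middle level. This completes the proof of the upper bound.

\medskip

For the lower bound, let $\cN$ be the family of unasked sets of any successful strategy, and let $1\le s\le n-1$. By \eqref{mono} it suffices to prove the following.
\begin{enumerate}
\item[(i)] If $k\le\alpha_s$, then $\cN$ contains no $s$-set $A$.
\item[(ii)] If $\alpha_s<k\le\beta_{s,d}$, then $\cN$ contains no two $s$-sets $A,B$ at distance $d$.
\end{enumerate}
As in \cite{G}, the Adversary exchanges an unasked set for one of its upper neighbours, or for another unasked set. The rest of the antichain is now chosen so that it can be as large as possible.

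\medskip

\textbf{Lower bound for the levels $s<\ell$.}

\smallskip

For (i), fix $z\notin A$ and a lower neighbour $C$ of $A$. Let $\cR$ consist of the $n-s-1$ sets $C+x$ with $x\notin A+z$, and of $k-(n-s)$ sets of size $\ell$ not containing $C$. This is possible, as $0\le k-(n-s)\le w(s-1)$. Both $\cR\cup\{A\}$ and $\cR\cup\{A+z\}$ are $k$-antichains. Every upper neighbour of $A$ contains a member of the second one, so their upfamilies differ only in $A$.

For (ii), let $\cR$ consist of $k-(n-s+\varepsilon_d)$ sets of size $i(s,d)$ containing neither $A$ nor $B$. This number lies between 0 and $w(s,d)$, and $i(s,d)\ge s+1$ by \eqref{level}. Hence
\[\cR\cup\{A\}\cup\{B+x:\ x\notin B,\ A\not\subseteq B+x\}\]
is a $k$-antichain. Its upfamily is the one generated by $\cR\cup\{A,B\}$, with $B$ removed. Exchanging the roles of $A$ and $B$ gives a second $k$-antichain, and the two upfamilies differ only in $A$ and $B$.

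\medskip

\textbf{Lower bound for the levels $s\ge\ell$.}

\smallskip

For (i), fix $z\notin A$ and let $u=\min\{s,n-\ell\}$. There are $W-\binom{s+1}{u}=\alpha_s-1$ sets of size $u$ not inside $A+z$. For each $x\notin A+z$ select one of them inside $A+x$. This selects fewer than $n$ sets, and we extend the selection to a family $\cR$ of $k-1$ such $u$-sets. Then $\cR\cup\{A\}$ and $\cR\cup\{A+z\}$ are $k$-antichains whose upfamilies differ only in $A$.

For (ii), let $u=\ell$ if $s=\ell$, and $u=n-i(n-s,d)$ if $s>\ell$. Then $2\le u\le s$ by \eqref{level}, and exactly $\beta_{s,d}-1$ sets of size $u$ are inside neither $A$ nor $B$. Every set $A+x$ contains one of them: take a $u$-subset containing $x$ and an element of $A\setminus B$. The same holds for every set $B+x$. Select one for each upper neighbour of $A$ or $B$. This selects at most $2(n-s)\le k-1$ sets. Indeed, $2(n-s)\le n-1$ if $s>\ell$, while $2(n-s)\le n+1\le W-\ell=\alpha_s<k$ if $s=\ell$. Extend the selection to a family $\cR$ of $k-1$ such $u$-sets. Then $\cR\cup\{A\}$ and $\cR\cup\{B\}$ are $k$-antichains whose upfamilies differ only in $A$ and $B$.
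\end{proof}

\begin{proof}[Proof of Corollary \ref{dens}]
For fixed $1\le e\le b$ and $s\in\{b,n-b\}$ we have $\alpha_s/W\to1-2^{1-b}$ and $\beta_{s,e}/W\to\gamma_{b,e}$. If $b<a$, all these limits are below $\gamma$, so for large $n$ level $s$ contributes $\binom nb$ to the sum in Theorem \ref{nonad}. If $b=a$, then $\alpha_s<k$ and $d_s(k)=d$ for large $n$, and the contribution is $M(n,a,d)=M(n,n-a,d)$. Finally, $w(a)/W\to1-2^{-a}>\gamma$, so $\alpha_s\ge\min\{w(a),W-\ell\}>k$ for all $a<s<n-a$.
\end{proof}

\section{The adaptive case}

We prove Proposition \ref{cov} through an inequality that is valid for all $n$ and $m$, and is therefore suitable for induction. Bounding the number of minimal covers inductively by an exponential function of both parameters is a known method, see Fomin, Grandoni, Pyatkin and Stepanov \cite{FGPS}. Here the bases are chosen so that equipartitions give equality.

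\begin{lemma}\label{expo}
Let $d\ge4$ be an integer, $x=1+1/d$ and $y=dx^{-d}$. If $\cF$ is a list of $m\ge0$ subsets of an $n$-set, with repetitions allowed, then $|MC(\cF)|\le x^ny^m$. If two members of $\cF$ intersect, then $|MC(\cF)|\le(1-\frac1{10n})x^ny^m$.
\end{lemma}

\begin{proof}
By Bernoulli's inequality, $x^sy=dx^{s-d}\ge s$ for every integer $s\ge0$. If the members are pairwise disjoint, this gives $|MC(\cF)|=\prod_{F\in\cF}|F|\le x^ny^m$.

Otherwise we use induction on $m$. Among the members that meet another member, let $F=\{v_1,\dots,v_s\}$ be a smallest one. Let $r_i$ be the number of members containing $v_i$, and index the elements so that $r_1\le\dots\le r_s$. Then $r_s\ge2$, and every member containing some $v_i$ has at least $s$ elements.

We count the minimal covers $T$ whose first element in $F$ is $v_i$. The set $T-v_i$ is a minimal cover of the $m-r_i$ members avoiding $v_i$. For a given set $Z$, at most $x^{n-|Z|}y^{m-r_i}$ minimal covers of these members avoid $Z$, by the induction hypothesis applied after deleting the elements of $Z$. Now $T-v_i$ avoids $\{v_1,\dots,v_i\}$. By the minimality of $T$, it also avoids one of the $r_i$ members containing $v_i$. So the number of such $T$ is at most $y^{m-r_i}\min\{x^{n-i},r_ix^{n-s}\}$. Summing over $i$ gives
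\[\frac{|MC(\cF)|}{x^ny^m}\le\frac{\sigma}{x^sy},\qquad\text{where}\quad\sigma=\sum_{i=1}^sc_i,\quad c_i=y^{1-r_i}\min\{x^{s-i},r_i\}.\]
We claim that $\sigma\le5s/4$ and $\sigma+1/7\le x^sy$. This suffices, as then
\[\frac{\sigma}{x^sy}\le1-\frac1{7\sigma+1}\le1-\frac1{10n}.\]

If $d\ge5$, then $y>2$, since $y=5^6/6^5$ for $d=5$ and $y>d/e$ in general. Hence $c_i\le r_i2^{1-r_i}\le1$ for all $i$, and $c_s\le1/y<1/2$. So $\sigma\le s-1/2$ and the claim holds.

Let $d=4$, so that $x=1.25$ and $y=1.6384$. Then $c_i\le r_iy^{1-r_i}\le2/y<1.23$, which gives $\sigma\le5s/4$. Also $c_s\le1/y<0.62$, and $c_i\le1$ for $i\ge s-2$ because $x^2<y$. If no $c_i$ exceeds 1, then $\sigma\le s-0.38$ and we are done. Otherwise $s\ge4$ and $r_{s-1}\ge2$, so $c_{s-1}\le x/y<0.77$. Thus
\[\sigma\le0.62+0.77+1+1.23(s-3)=4.85+1.23(s-5).\]
For $s=4$ this is $3.62$, while $x^sy=4$. For $s\ge5$ we have $x^sy=5x^{s-5}\ge5+1.25(s-5)$. The claim follows in both cases.
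\end{proof}

\begin{proof}[Proof of Proposition \ref{cov}]
Apply Lemma \ref{expo} with $d=\lfloor n/m\rfloor\ge4$. Writing $n=dm+j$, we have $x^ny^m=d^{m-j}(d+1)^j=P(n,m)$. So a family $\cF$ of $m$ sets that are not pairwise disjoint satisfies
\begin{equation}\label{stab}
|MC(\cF)|\le\Big(1-\frac1{10n}\Big)P(n,m).
\end{equation}
For pairwise disjoint sets $|MC(\cF)|$ is the product of their sizes. This is at most $P(n,m)$, with equality exactly for equipartitions.
\end{proof}

\begin{proof}[Proof of Theorem \ref{adap}]
Put $m=k-1$, $P=P(n,m)$ and $d=\lfloor n/m\rfloor\ge4$. Note that $(n-m)\log_2m=(n-k)\log_2k+O(n)$.

\medskip

\textbf{Upper bound.}

\smallskip

To find single members we combine Gainanov's procedure \cite{Ga} with Hwang's binary splitting \cite{Hw}. A similar routine is used in \cite{ABM}. Suppose Questioner knows sets $K\subseteq Y$ such that $Y$ contains a member of $\cS$, and every member inside $Y$ contains $K$. Fix an integer $t\ge0$. In each round she chooses $b=\min\{2^t,|Y\setminus K|\}$ elements $z_1,\dots,z_b$ of $Y\setminus K$ and asks $Y\setminus\{z_1,\dots,z_b\}$.
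\begin{itemize}
\item If the answer is YES, she deletes these elements from $Y$.
\item If it is NO, she finds the least $j$ such that $Y\setminus\{z_1,\dots,z_j\}$ contains no member, by binary search with at most $t$ further queries. She deletes $z_1,\dots,z_{j-1}$ from $Y$ and adds $z_j$ to $K$.
\end{itemize}
Both assumptions on $K$ and $Y$ are preserved, so the process ends with $K=Y\in\cS$. We call it an \textit{extraction}. It uses at most $\lceil n/2^t\rceil$ queries, plus at most $t+1$ for each element added to $K$. For $t=0$ it uses at most $n$ queries.

Questioner takes $t=\lceil\log_2m\rceil$ in the first $m$ extractions and $t=0$ in the last one. Her strategy has three steps.

\begin{enumerate}
\item She finds a minimal cover $T_0$ of $\cS$. A set $T$ covers $\cS$ exactly when $\overline T$ is answered NO. So she can start from $[n]$ and try to delete each element once, using $n$ queries.
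\item For $\min\{|T_0|,m\}$ elements $v\in T_0$, she runs an extraction with $Y=\overline{T_0}+v$ and $K=\{v\}$. The assumptions hold because $T_0$ is a minimal cover. The member obtained meets $T_0$ exactly in $v$, so these members are distinct.
\item While the family $\cF$ of known members has size less than $k$, she asks the sets $\overline T$ with $T\in MC(\cF)$ until she gets a YES, skipping those already answered NO. Then she runs an extraction with $Y=\overline T$ and $K=\emptyset$.
\end{enumerate}

In Step 3 a YES must occur, because the complement of an unknown member covers $\cF$ and so contains a minimal cover of $\cF$. The extracted member is new, as it avoids a cover of $\cF$. This step is the usual identification by repeated dualization, see \cite{BI,GKM}.

Let $\cF^*$ be the family of the first $m$ members found. If $\overline T$ is answered NO in Step 3, then $T$ covers $\cF^*$ and is a minimal cover of a subfamily of $\cF^*$. Hence $T\in MC(\cF^*)$. So outside the extractions, the whole of Step 3 has at most $|MC(\cF^*)|$ NO answers and at most $k$ YES answers. Let $L$ be the total number of elements added to $K$ during the first $m$ extractions. These extractions use at most $n+m+(\log_2m+2)L$ queries. Step 1 and the last extraction use at most $2n$. As $m+k\le n$, the total is at most
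\[|MC(\cF^*)|+4n+(\log_2m+2)L.\]

If the members of $\cF^*$ are pairwise disjoint, then $|T_0|\ge m$. So all of them were found in Step 2, and $L\le n-m$. The total is then at most $P+(n-m)\log_2m+6n$.

Otherwise we use $L\le mn$ and \eqref{stab}. From $P\ge d^m$ and $n\le2dm$ we get $P/(10n)\ge n4^{m-2}/(40m^2)$. The total is at most
\[P+n\Big(4+m(\log_2m+2)-\frac{4^{m-2}}{40m^2}\Big).\]
The coefficient of $n$ is bounded above by an absolute constant, so this is at most $P+O(n)$.

\medskip

\textbf{Lower bound.}

\smallskip

We use the antichains of \cite{ABM,G}. Let $\cP$ be an equipartition of $[n]$ into $m$ classes, and let $T\in MC(\cP)$, so that $T$ has one element in each class. Then $\cP\cup\{\overline T\}$ is a $k$-antichain. Its upfamily is that of $\cP$ with the single set $\overline T$ added. Our Adversary also keeps $\cP$ secret. The point is that the queries $\overline T$, nearly all of which have to be asked anyway, reveal little about $\cP$.

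Fix an optimal strategy of Questioner and a number $0<p\le1/2$. The Adversary maintains a collection $\Pi$, which at first consists of all $N$ equipartitions into $m$ classes. He answers a query $\overline T$ by NO if $T$ covers at least $(1-p)|\Pi|$ partitions in $\Pi$, and by YES otherwise. Then he discards the partitions whose upfamilies disagree with the answer. Every answer keeps at least a $p$-fraction of $\Pi$, and a NO keeps at least a $(1-p)$-fraction. We stop the game as soon as at most one $k$-antichain is consistent with the answers. Each query is asked in a position that also arises for some hidden $k$-antichain, so there are at most $f(n,k)$ queries.

Let $\cP$ be a partition that remains at the end. Call a query $\overline T$ \textit{special} if $T\in MC(\cP)$. Special queries are answered NO. If $T\in MC(\cP)$ and $\overline T$ was not asked, then $\cP\cup\{\overline T\}$ is consistent with all answers. So all but at most one of the $P$ special queries were asked. If $q$ is the number of other queries, then
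\begin{equation}\label{special}
f(n,k)\ge P-1+q.
\end{equation}

No other partition $\cP'$ remains. Indeed, some class of $\cP'$ meets two classes of $\cP$. As all classes have at least four elements, at least two sets $T\in MC(\cP)$ meet this class of $\cP'$ in more than one element. Having size $m$, they do not cover $\cP'$. One of the two special queries was asked, and its answer excludes $\cP'$.

Next, at most $n$ special queries make $\Pi$ smaller. To see this, suppose that $\overline T$ is special and that the characteristic vector of $T$ satisfies $\mathbf 1_T=\sum_j\lambda_j\mathbf 1_{T_j}$ over the reals, where the $\overline{T_j}$ are earlier special queries. Summing the coordinates gives $\sum_j\lambda_j=1$. Every class $H$ of a partition currently in $\Pi$ satisfies $|H\cap T_j|=1$ for all $j$, and hence $|H\cap T|=1$. So this query discards nothing. Thus each special query that does discard something increases the dimension of the span of these vectors, which can happen at most $n$ times.

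It follows that $1\ge Np^q(1-p)^n$, that is,
\begin{equation}\label{info}
q\log_2\frac1p\ge\log_2N-n\log_2\frac1{1-p}.
\end{equation}

We estimate $N$ in two ways. First, put the elements $1,\dots,m$ into different classes and fix the sizes of these classes. The number of ways to distribute the other elements is the largest of the $\binom{n-1}{m-1}\le2^{n-1}$ multinomial coefficients that sum to $m^{n-m}$. So $N\ge m^{n-m}/2^{n-1}$. With $p=1/2$, \eqref{special} and \eqref{info} give
\[f(n,k)\ge P+(n-m)\log_2m-2n.\]
Second, consider the equipartitions in which each of $d$ fixed disjoint $m$-sets has one element in every class. They show that
\[N\ge(m!)^{d-1}\ge2^{(m-1)(d-1)}\ge2^{3n/10},\]
where we used $m\ge2$, $d\ge4$ and $n<m(d+1)$. Take $p=1/8$. As $\log_2(8/7)<1/5$, \eqref{info} gives $3q\ge n/10$. Hence $f(n,k)\ge P-1+n/30$.

The first of these two bounds shows that $f(n,k)-P=\Omega(n\log k)$ when $k$ exceeds an absolute constant, and the second shows it for the remaining $k$.
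\end{proof}

Finally, we justify the claim about the constant 4. Fix $\delta>0$, let $m\le n\le(3-\delta)m$, and let $n$ be large. Put $\theta=2\cdot3^{-2/3}<1$. We have $s\le3^{s/3}\theta^{3-s}$ for $s=1,2,3$, so
\[P(n,m)\le3^{n/3}\theta^{3m-n}\le3^{n/3}\theta^{\delta n/3}.\]
Let $\cF$ consist of $u=\lfloor n/3-\log_2n\rfloor$ disjoint triples and of an antichain of $m-u$ non-empty sets on the remaining elements. Such an antichain exists, as at least $3\log_2n$ elements remain. Then $g(n,m)\ge|MC(\cF)|\ge3^u$. For every $T\in MC(\cF)$, the family $\cF\cup\{\overline T\}$ is an $(m+1)$-antichain whose upfamily differs from that of $\cF$ only in $\overline T$. Hence $f(n,m+1)\ge3^u-1$. So both $g(n,m)$ and $f(n,m+1)$ exceed $P(n,m)$ by a factor exponential in $n$.

\end{document}
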